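# Note on error density estimation in nonparametric regression: necessary and sufficient conditions for asymptotic normality

Claude

*Autonomous unpublished manuscript*

**Abstract**

Kernel estimators built from residuals are a standard tool for examining regression errors. In the model $y_i=m(x_i)+e_i$, let $\hat f_n(e)$ be such an estimator, with bandwidth $b_n\to0$, of the error density at a point where $f(e)>0$. The central limit theorems of Li and Chai (1997) and Samb (2011) bound $b_n$ from below in terms of the error of the regression fit. This note removes that restriction. Suppose that the errors have finite variance and a bounded density continuous at $e$, and that the regression estimator is consistent and stable in the responses. Whenever $nb_n\to\infty$, we give a necessary and sufficient condition for $\hat f_n(e)$ to have the usual normal limit.

For Nadaraya–Watson residuals on $[0,1]^p$ with $a_n\to0$ and $na_n^p/\log n\to\infty$, we find exactly the pairs $(a_n,b_n)$ for which this limit holds throughout a class of models. The class has $C^2$ regression functions, positive $C^2$ design densities, and errors independent of the design with smoothness $\gamma\in(0,2]$ at $e$. When $p\ge3$, every such pair makes $\hat f_n(e)$ asymptotically independent of the estimator based on the true errors.

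AMS classification: 62G07, 62G08, 62G20, 60F05.

JEL classification: C13, C14.

Keywords: Nonparametric regression; Error density; Asymptotic normality; Smoothing parameter; Stein's method.

## 1. Introduction

Let $(x_i,y_i)$ be i.i.d. observations in $R^p\times R$ following the regression model

$$y_i=m(x_i)+e_i,\qquad E(e_i|x_i)=0,\quad Ee_i^2=\sigma^2<\infty,\qquad i=1,\dots,n.\tag{1.1}$$

Both $m$ and the error density $f$ are unknown. An estimator $\hat m_n$ of $m$ gives residuals $\hat e_i=y_i-\hat m_n(x_i)$. The leading example is the Nadaraya–Watson estimator

$$\hat m_n(x_i)=\sum_{j=1}^n w_{ij}y_j,\qquad w_{ij}=\bar K\Big(\frac{x_j-x_i}{a_n}\Big)\Big/\sum_{l=1}^n\bar K\Big(\frac{x_l-x_i}{a_n}\Big).\tag{1.2}$$

Fix a point $e$ with $f(e)>0$ and put

$$\hat f_n(e)=\frac1{nb_n}\sum_{i=1}^nK\Big(\frac{\hat e_i-e}{b_n}\Big).\tag{1.3}$$

Write $f_n(e)$ for the same expression with the true errors in place of the residuals. We ask when

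$$\sqrt{nb_n}\,\big(\hat f_n(e)-f(e)\big)\xrightarrow{L}N(0,v),\qquad v=f(e)\|K\|^2,\quad \|K\|^2=\int K^2 .\tag{1.4}$$

Ahmad (1992) studied large sample properties of residual density estimators. Theorem 3.1 of Li and Chai (1997) gives (1.4) for $p=1$, $a_n=n^{-1/5}$ and $f$ Lipschitz at $e$; their normalization is that of the uniform kernel, $\|K\|^2=1/2$. They require $nb_n^3\to0$ and a lower bound on $b_n$ of order $n^{-2/5}$, up to a logarithmic factor. Cheng (2005) obtained asymptotic normality after splitting the sample.

The closest later result known to us is Theorem 4.4 of Samb (2011), for trimmed leave-one-out residuals. It assumes two derivatives of $f$, three of $K$, six moments and, among other conditions, $na_n^4b_n\to0$ and $na_n^pb_n^3\to\infty$. For $p\ge2$ we have $(na_n^pb_n^3)^2\le(na_n^4b_n)(nb_n^5)$. Hence, in the range $nb_n^5=O(1)$ used for inference, that theorem applies only to $p=1$. Risk bounds were given by Efromovich (2005) and Plancade (2009), and $L_1$ consistency for arbitrary $f$ by Devroye, Felber, Kohler and Krzyżak (2012).

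Li and Chai, and also Samb, prove normality by showing that $\hat f_n(e)-f_n(e)$ is negligible. This note does not compare the two estimators. Theorem 3.1 below gives a necessary and sufficient condition for (1.4) when the error density is bounded and continuous at $e$. It covers consistent, stable regression estimators, which may be nonlinear, and the errors may depend on the covariates.

For (1.2) with $na_n^p/\log n\to\infty$, Theorem 3.3 makes the condition explicit. Over the class $\mathcal M_\gamma$ of Section 3, in which $f$ has smoothness $\gamma\in(0,2]$ at $e$, (1.4) holds if and only if

$$nb_n\to\infty\quad\text{and}\quad nb_n\Big\{b_n^{2\gamma}+(na_n^p)^{-\gamma}+a_n^{4\min(\gamma,1)}\Big\}\to0 .\tag{1.5}$$

For $p=\gamma=1$ and $a_n=n^{-1/5}$, this lowers the bound $n^{-2/5}$ of Li and Chai to $n^{-1}$. The region (1.5) is nonempty in every dimension. For $p\ge3$ no part of it can be reached by comparison with $f_n$, since there the two estimators are asymptotically independent.

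The proof uses the method of Stein (1972) in the characteristic function form of Tikhomirov (1980), resampling one coordinate at a time as in Chatterjee (2008). Related arguments for cross-validation appear in Austern and Zhou (2020) and Fava (2026). Chen, Syrgkanis and Austern (2022) use stability as a substitute for sample splitting. Centering kernel terms at conditional means is familiar from Wu and Mielniczuk (2002). The step particular to our problem is Lemma 2.3: changing one error may push other residuals into or out of the kernel window, but the gains and losses cancel.

Section 2 lists the assumptions and proves three lemmas. Section 3 contains the limit theorems. Section 4 applies them to bandwidth choice and confidence intervals.

## 2. Assumptions and Preliminaries

Write $\mathcal X=(x_1,\dots,x_n)$, $\Delta_i=\hat m_n(x_i)-m(x_i)$, $a=a_n$, $b=b_n$, $s=\sqrt{nb}$ and $\operatorname{av}=n^{-1}\sum_{i=1}^n$. Bandwidths are nonrandom. Positive constants $c,C$ may change from line to line. The assumptions are as follows.

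(i) Given $x_1=x$, the error has a density $f(\cdot|x)$. Both $f(t|x)$ and $E(e_1^2|x_1=x)$ are uniformly bounded, and $\sup_x|f(t|x)-f(e|x)|\to0$ as $t\to e$. We take $f(t)=Ef(t|x_1)$.

(ii) $K$ is a symmetric probability density of bounded variation, vanishing outside $[-1,1]$.

(iii) $b\to0$ and $nb\to\infty$.

(iv) $\operatorname{av}E(\Delta_i^2|\mathcal X)\to0$ in probability.

(v) There are $\mathcal X$-measurable $w_{ij}\ge0$ such that changing $y_j$ by $h$ always changes $\hat m_n(x_i)$ by at most $w_{ij}|h|$. Moreover $w=\max_{i,j}w_{ij}\to0$ in probability, and with probability tending to one all row and column sums of $(w_{ij})$ are at most $C$.

(vi) Either the fitted values are affine in the responses (the *linear case*), or $n^{-1}\sum_{i,j}\min(bw,w_{ij})\to0$ in probability.

No rate is required in (iv). The second alternative in (vi) holds whenever the number of nonzero $w_{ij}$ is $O_p(n/w)$.

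We shall condition on $\mathcal X$ and regard $\Delta_i$ as a function of $z=(z_1,\dots,z_n)$, where $z_i=e_i-e$. The lemmas are therefore stated for a *fixed array*. For each $n$, this consists of independent variables $z_i$ with densities $g_i$, nonrandom functions $\Delta_i(z)$ and numbers $w_{ij}$. We require (ii)–(vi), with $z_j$ in place of $y_j$ and with ordinary limits. We also require that $g_i$ and $Ez_i^2$ be uniformly bounded, that $\|K\|^2\operatorname{av}g_i(0)\to v$, and that

$$\Omega(h):=\sup_{n,i}\ \sup_{|t|\le h}|g_i(t)-g_i(0)|\to0\qquad(h\to0).$$

Take $n$ so large that $w\le1/6$ and $b\le1$.

Let $E_i$ denote integration over $z_i$ alone. Define

$$k(t)=K(t/b),\quad u_i=z_i-\Delta_i(z),\quad \xi_i=k(u_i),\quad \xi_i^0=k(z_i),\quad \tau_i=E_i\xi_i,\quad T=\sum_i\tau_i .$$

Both $\xi_i$ and $\xi_i^0$ vanish off the event $A_i=\{|u_i|\le b\}\cup\{|z_i|\le b\}$.

Let $z'$ be an independent copy of $z$. Let $z^{(i)}$ be $z$ with $z_i$ replaced by $z_i'$, and put $D_i\Phi=\Phi(z)-\Phi(z^{(i)})$. For an index set $J$, let $z^J$ be $z$ with the coordinates $z_J=(z_l)_{l\in J}$ replaced by zero. Put $d_i=\Delta_i(z^{\{i\}})$. This is the fitting error that would occur at $x_i$ if $e_i$ were equal to $e$.

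The resampled index is always called $i$. For $J\ni i$ with $|J|\le3$, let

$$\rho_J=2\Big(b+\max_{l\in J}|\Delta_l(z^J)|+w|z_i'|\Big),\qquad H_J=1+\rho_J+|z_i'|,$$

and write $\rho_i,H_i$ when $J=\{i\}$. These variables do not depend on $z_J$. Since $|\Delta_l(z^J)|\le|\Delta_l(z)|+w\sum_{j\in J}|z_j|$,

$$E\rho_J^2\le C\Big(b^2+w^2+\sum_{l\in J}E\Delta_l^2\Big),\qquad EH_J^2\le C\Big(1+\sum_{l\in J}E\Delta_l^2\Big).\tag{2.1}$$

**Lemma 2.1.** Let $i\in J$, $|J|\le3$, and fix $z_i'$ and the coordinates outside $J$. For each $l\in J$ let $\tilde u_l$ be one of $z_l$, $u_l(z)$, $u_l(z^{J\setminus\{l\}})$ or, if $l\ne i$, $u_l(z^{(i)})$.

(a) If $|\tilde u_l|\le b$ for all $l\in J$, then $\max_{l\in J}|z_l|\le\rho_J$.

(b) Uniformly over nonnegative integrable functions $\varphi_l$,

$$\int\prod_{l\in J}\varphi_l(\tilde u_l)\,dz_J=(1+O(w))\prod_{l\in J}\int\varphi_l .$$

**Proof.** In every case $\tilde u_J=z_J-Q(z_J)$, where $Q$ has Lipschitz constant at most $3w\le1/2$ in the maximum norm, and $|Q(0)|_\infty\le\max_{l\in J}|\Delta_l(z^J)|+w|z_i'|$. This gives (a).

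By the contraction principle, $z_J\mapsto\tilde u_J$ is a bi-Lipschitz bijection. Almost everywhere, its Jacobian lies between $(1-3w)^3$ and $(1+3w)^3$ in modulus. The change of variables formula gives (b). ∎

In particular $E_i1_{A_i}\le Cb$. The next lemma bounds the effect of one or two errors on all the other terms. Put

$$G_i=1+|z_i|+|z_i'|+\sum_{l\ne i}|D_i\xi_l|,\qquad G_{ij}=1+|z_i|+|z_j|+\sum_{l\ne i,j}\big|\xi_l(z)-\xi_l(z^{\{i,j\}})\big| .$$

**Lemma 2.2.** For a fixed array,

$$|T(z)-T(\tilde z)|\le C\sum_l|z_l-\tilde z_l|\qquad\text{for all }z,\tilde z,\tag{2.2}$$

$$\sum_iE\big(1_{A_i}G_i^2\big)+\sum_{i\ne j}E\big(1_{A_i}|D_i\xi_j|\,G_{ij}\big)\le Cnb .\tag{2.3}$$

**Proof.** Let $V_h(t)$ be the total variation of $k$ on $[t-h,t+h]$. The total variation of $k$ on the line does not depend on $b$, so

$$|k(t')-k(t)|\le V_h(t)\quad\text{for }|t'-t|\le h,\qquad \int V_h\le Ch .$$

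With $h=\sum_{l\ne j}w_{jl}|z_l-\tilde z_l|$, Lemma 2.1(b) gives $|\tau_j(z)-\tau_j(\tilde z)|\le C\int V_h(u_j)\,dz_j\le Ch$. Summing over $j$ proves (2.2).

Let $J=\{i,j,l\}$ have three elements. Where the product $1_{A_i}|D_i\xi_j|\,|\xi_l(z)-\xi_l(z^{\{i,j\}})|$ is nonzero, Lemma 2.1(a) gives $|z_i|,|z_j|\le\rho_J$. The product is therefore at most

$$1_{A_i}\,V_{w_{ji}H_J}(u_j)\,V_{(w_{li}+w_{lj})H_J}(u_l).$$

As $H_J$ does not depend on $z_J$, we may integrate over $z_J$ first. Lemma 2.1(b) yields

$$E\big(1_{A_i}|D_i\xi_j|\,|\xi_l(z)-\xi_l(z^{\{i,j\}})|\big)\le Cb\,w_{ji}(w_{li}+w_{lj})EH_J^2 .$$

The same argument with three, two and one indices gives

$$\begin{aligned}
E\big(1_{A_i}|D_i\xi_j||D_i\xi_l|\big)&\le Cb\,w_{ji}w_{li}EH_J^2,\\
E\big(1_{A_i}|D_i\xi_j|(1+|z_i|+|z_j|)\big)&\le Cb\,w_{ji}EH_{\{i,j\}}^2,\\
E\big(1_{A_i}(1+|z_i|+|z_i'|)^2\big)&\le Cb\,EH_i^2 .
\end{aligned}$$

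Also $|D_i\xi_j|^2\le C|D_i\xi_j|$. In each bound, the weights have a bounded sum when any one index is held fixed, by (v). Hence (2.1) bounds the left side of (2.3) by $Cb(n+\sum_lE\Delta_l^2)\le Cnb$. ∎

**Lemma 2.3.** For a fixed array, with $\zeta_i=\xi_i$ or $\zeta_i=\xi_i^0$,

$$\sum_{i\ne j}E\big|E_iE_j(\zeta_iD_i\xi_j)\big|=o(nb),\qquad \sum_iE\big(1_{A_i}|D_iT|\big)=o(nb).$$

**Proof.** Put $\kappa_{ji}=bw\,w_{ji}$ in the linear case and $\kappa_{ji}=\min(bw,w_{ji})$ otherwise. Then $\kappa_{ji}\le w_{ji}$ and $\sum_{i,j}\kappa_{ji}=o(n)$.

Let $J=\{i,j\}$. As in the preceding proof, $\zeta_iD_i\xi_j$ vanishes unless $|z_i|,|z_j|\le\rho_J$, and

$$\int\zeta_i|D_i\xi_j|\,dz_J\le Cb\,w_{ji}H_J .\tag{2.4}$$

So replacing $g_i(z_i)g_j(z_j)$ by $g_i(0)g_j(0)$ in $E_iE_j(\zeta_iD_i\xi_j)$ costs at most $Cb\,w_{ji}H_J\Omega(\rho_J)$. What remains is a bounded multiple of

$$\int\zeta_i(z)\xi_j(z)\,dz_J-\int\zeta_i(z)\xi_j(z^{(i)})\,dz_J .$$

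By Lemma 2.1(b), both integrals equal $b^2(1+O(w))$. Together with (2.4), this bounds their difference by $CbH_J\min(bw,w_{ji})$. In the linear case, each integral is $b^2$ divided by a constant Jacobian, and the two Jacobians differ by at most $w_{ij}w_{ji}$. Thus, in both cases,

$$|E_iE_j(\zeta_iD_i\xi_j)|\le CbH_J\{w_{ji}\Omega(\rho_J)+\kappa_{ji}\}.\tag{2.5}$$

Next, $D_i\tau_i=0$, and $D_i\tau_j=E_jD_i\xi_j$ for $j\ne i$. Fix a point of $A_i$, so that $|z_i|\le\rho_i$, and keep $\rho_i,H_i$ at their values at this point. Regard $D_i\xi_j$ as a function of the $j$th coordinate $t$. It vanishes unless

$$|t|\le b+|\Delta_j(z^J)|+w|t|+w\max(|z_i|,|z_i'|),$$

which implies $|t|\le\rho_J+\rho_i$. The integral of its modulus is at most $Cw_{ji}H_i$. Its integral is $O(bw)$ by Lemma 2.1(b), and is zero in the linear case. Replacing $g_j$ by $g_j(0)$, we obtain

$$|D_i\tau_j|\le CH_i\{w_{ji}\Omega(\rho_J+\rho_i)+\kappa_{ji}\}\qquad\text{on }A_i .\tag{2.6}$$

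The right side does not depend on $z_i$, and $E_i1_{A_i}\le Cb$.

By (2.5) and (2.6), it remains to show that

$$\sum_{i\ne j}E\big[(H_J+H_i)\{w_{ji}\Omega(\rho_J+\rho_i)+\kappa_{ji}\}\big]=o(n).$$

From (2.1), $\sum w_{ji}E(H_J+H_i)^2=O(n)$ and $\sum w_{ji}E(\rho_J+\rho_i)^2=o(n)$. Since $\Omega(h)^2\le\Omega(\varepsilon)^2+Ch^2/\varepsilon^2$ for every $\varepsilon>0$, also $\sum w_{ji}E\,\Omega(\rho_J+\rho_i)^2=o(n)$. The Cauchy–Schwarz inequality now handles both terms. ∎

## 3. Main Results

Put $Z_n=s^{-1}\sum_i(\xi_i-\tau_i)$ and $Z_n^0=s^{-1}\sum_i(\xi_i^0-E\xi_i^0)$.

**Lemma 3.1.** For a fixed array, all real $\lambda,\nu$, and $\mu=0$,

$$E\exp\{\mathrm i(\lambda Z_n+\mu Z_n^0+\nu T/s)\}-\exp\{-(\lambda^2+\mu^2)v/2\}\,E\exp(\mathrm i\nu T/s)\to0 .\tag{3.1}$$

If $\operatorname{av}P(|d_i|\le3b)\to0$, then (3.1) holds for every real $\mu$.

**Proof.** Let $\zeta_i=\lambda\xi_i+\mu\xi_i^0$, so that $|\zeta_i|\le C1_{A_i}$. For $0\le\theta\le1$ put

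$$\Phi=\theta(\lambda Z_n+\mu Z_n^0)+\nu T/s,\qquad F=\exp(\mathrm i\Phi),\qquad\psi(\theta)=EF .$$

All estimates below are uniform in $\theta$. Since $z^{(i)}$ has the law of $z$ and is independent of $z_i$, every bounded function $\varphi(z)$ satisfies

$$E[(\varphi-E_i\varphi)F]=E[\varphi\,D_iF].\tag{3.2}$$

Moreover,

$$sD_i\Phi=\theta D_i\zeta_i+\theta\lambda\sum_{j\ne i}D_i\xi_j+(\nu-\theta\lambda)D_iT .\tag{3.3}$$

By (2.2), we have $s|D_i\Phi|\le CG_i$ and $s|\Phi(z)-\Phi(z^{\{i,j\}})|\le CG_{ij}$.

Apply (3.2) to $\zeta_i$, and use $D_iF=\mathrm iF\,D_i\Phi+O((D_i\Phi)^2)$ and (2.3). This gives

$$\psi'(\theta)=\frac{\mathrm i}s\sum_iE[\zeta_iD_iF]=-\frac1{s^2}\sum_iE[\zeta_iF\,sD_i\Phi]+O(s^{-1}).$$

We insert the three terms of (3.3) in turn. The last contributes $o(1)$ by Lemma 2.3.

In the middle term, replace $F$ by $F(z^{\{i,j\}})$ in the summand with indices $(i,j)$. The total error is at most

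$$Cs^{-3}\sum_{i\ne j}E\big(1_{A_i}|D_i\xi_j|G_{ij}\big)=O(s^{-1}).$$

The new factor has modulus one and depends on neither $z_i$ nor $z_j$. By Lemma 2.3, this term also contributes $o(1)$.

In the first term, $\zeta_iD_i\zeta_i=\zeta_i^2-\zeta_i(z)\zeta_i(z^{(i)})$, and $E|\zeta_i(z)\zeta_i(z^{(i)})|=E(E_i|\zeta_i|)^2\le Cb^2$. By (3.2) and (2.3),

$$\sum_i\big|E[(\zeta_i^2-E_i\zeta_i^2)F]\big|\le Cs^{-1}\sum_iE(1_{A_i}G_i)=O(s).$$

Consequently

$$\psi'(\theta)=-\theta\,E\big[F\,b^{-1}\operatorname{av}E_i\zeta_i^2\big]+o(1).$$

By Lemma 2.1, both $b^{-1}E_i\xi_i^2$ and $b^{-1}E_i(\xi_i^0)^2$ equal $\|K\|^2g_i(0)+O(w+\Omega(\rho_i))$. By (2.1), their averages tend to $v$ in $L_1$. If $\xi_i\xi_i^0\ne0$, then $|z_i|\le b$ and $|\Delta_i|\le2b$, so $|d_i|\le3b$. Hence $E\xi_i\xi_i^0\le Cb\,P(|d_i|\le3b)$.

In either case of the lemma we obtain $\psi'(\theta)=-\theta(\lambda^2+\mu^2)v\,\psi(\theta)+o(1)$. Multiplying by $\exp\{\theta^2(\lambda^2+\mu^2)v/2\}$ and integrating over $[0,1]$ gives (3.1). ∎

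Return to model (1.1), and define

$$\tilde f_n(e)=\frac T{nb}=\frac1{nb}\sum_{i=1}^nE\Big[K\Big(\frac{\hat e_i-e}b\Big)\,\Big|\,\mathcal X,\ (e_j)_{j\ne i}\Big],\qquad R_n=s\big(\tilde f_n(e)-f(e)\big).$$

Then $s(\hat f_n(e)-f(e))=Z_n+R_n$.

**Theorem 3.1. Criterion for Asymptotic Normality.** Under (i)–(vi), $Z_n\xrightarrow{L}N(0,v)$, and $Z_n$ is asymptotically independent of $R_n$ in the sense that, for all real $\lambda,\nu$,

$$E\exp\{\mathrm i(\lambda Z_n+\nu R_n)\}-\exp(-\lambda^2v/2)\,E\exp(\mathrm i\nu R_n)\to0 .\tag{3.4}$$

In particular, (1.4) holds if and only if $R_n\to0$ in probability.

**Proof.** Every subsequence has a further subsequence along which, almost surely, the limits in (iv)–(vi) hold, the row and column sums are eventually at most $C$, and $\operatorname{av}f(e|x_i)\to f(e)$. Along it, conditioning on the design produces a fixed array. Lemma 3.1 and dominated convergence give (3.4).

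Taking $\lambda=\nu$ shows that (1.4) is equivalent to $E\exp(\mathrm i\nu R_n)\to1$ for all $\nu$. This means that $R_n\to0$ in probability. ∎

In the linear case $R_n$ is explicit. Let $1-\alpha_i$ be the coefficient of $y_i$ in $\hat m_n(x_i)$. Then $u_i=\alpha_iz_i-d_i$, and for $w<1$,

$$\tilde f_n(e)=\operatorname{av}\frac1{\alpha_i}\int K(t)\,f\Big(e+\frac{d_i+bt}{\alpha_i}\,\Big|\,x_i\Big)dt .\tag{3.5}$$

The fitting errors $d_i$ now appear in the argument of $f$ and are no longer divided by $b$.

If $\hat f_n(e)$ is centered at its conditional mean, a little smoothness of $f$ removes every rate condition beyond (iii).

**Theorem 3.2. Centering at the Mean.** Assume (i)–(v) in the linear case, and suppose that

$$\omega(h):=\sup_x\sup_{|t-t'|\le h}|f(t|x)-f(t'|x)|=o(h^{1/2}),\qquad h\to0 .$$

Then $s\{\hat f_n(e)-E(\hat f_n(e)|\mathcal X)\}\xrightarrow{L}N(0,v)$. The assertion is false if $o(h^{1/2})$ is replaced by $O(h^{1/2})$.

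**Proof.** As a function of $d_j$, the quantity $\tau_j$ has derivative $-\alpha_j^{-1}\int g_j((t+d_j)/\alpha_j)\,dk(t)$. The measure $dk$ is carried by $[-b,b]$, has bounded variation and has total mass zero. So the derivative is $O(\omega(2b))$, and (v) gives $|D_iT|\le C\omega(2b)|z_i-z_i'|$. By the inequality of Efron and Stein (1981), with probability tending to one,

$$\operatorname{Var}(T|\mathcal X)\le\tfrac12\sum_iE\big((D_iT)^2|\mathcal X\big)\le Cn\,\omega(2b)^2=o(nb).$$

Since $E(T|\mathcal X)=nb\,E(\hat f_n(e)|\mathcal X)$, the first assertion follows from Theorem 3.1.

For the second, take $m=0$, $b=n^{-1/4}$, errors independent of the design, and let $\hat m_n$ be the sample mean $\bar e$. Let $f$ be compactly supported and $\frac12$-Hölder, with

$$f(e+t)=c_0\big(1+\operatorname{sgn}(t)|t|^{1/2}\big),\qquad|t|\le1 .$$

Here and in later examples, $c_0>0$ is small and the remaining mass is placed outside $[e-1,e+1]$ so as to make the mean zero.

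The function $\Gamma(x)=\int K(t)\operatorname{sgn}(x+t)|x+t|^{1/2}dt$ is continuously differentiable, with $\Gamma(0)=0$ and $\Gamma'(0)>0$. Since $\alpha_i=1-1/n$ and $d_i=\bar e+O(1/n)$, formula (3.5) gives

$$R_n=c_0\,s\,b^{1/2}\operatorname{av}\Gamma(d_i/b)+o_p(1)=c_0\Gamma'(0)\sqrt n\,\bar e+o_p(1).$$

By (3.4), $Z_n+R_n$ has a normal limit with variance $v+c_0^2\Gamma'(0)^2\sigma^2>v$. In this example $E(\hat f_n(e)|\mathcal X)$ is nonrandom, so centering at it cannot produce the limit $N(0,v)$. ∎

We now turn to the estimator (1.2), under one further assumption.

(vii) The errors are independent of the design, which has a density $r$ on $[0,1]^p$ bounded away from zero and infinity. The kernel $\bar K$ is a bounded probability density on $[-1,1]^p$, even in each coordinate. Finally, $a\to0$ and $N/\log n\to\infty$, where $N=na^p$.

For this estimator $\alpha_i=1-w_{ii}$ and

$$d_i=\beta_i+\eta_i+w_{ii}e,\qquad\beta_i=\sum_jw_{ij}\big(m(x_j)-m(x_i)\big),\qquad\eta_i=\sum_{j\ne i}w_{ij}e_j .$$

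The next lemma collects routine facts. Its bias term is the classical one; see Härdle (1990).

**Lemma 3.2.** Assume (vii).

(a) With probability tending to one, $w\le C/N$, each row and column of $(w_{ij})$ has at most $CN$ nonzero entries, $\operatorname{Var}(\eta_i|\mathcal X)\asymp1/N$, and

$$\max_iP(|d_i|\le h\,|\,\mathcal X)\le ChN^{1/2}+o(1)\quad\text{uniformly in }h>0.\tag{3.6}$$

If $Em(x_1)^2<\infty$, then (iv)–(vi) hold.

(b) If $m,r\in C^2([0,1]^p)$, then $\max_i|\beta_i|=O_p(a)$ and $\operatorname{av}|\beta_i|=O_p(a^2+N^{-1})$. If also $m$ vanishes near the boundary, then

$$\operatorname{av}|\beta_i-a^2q(x_i)|=o_p(a^2)+O_p(aN^{-1/2}),\tag{3.7}$$

where $q=\sum_{l=1}^p\bar\mu_l(\frac12\partial_l^2m+\partial_lm\,\partial_lr/r)$ and $\bar\mu_l=\int t_l^2\bar K(t)dt$.

**Proof.** (a) Every orthant has $\bar K$-mass $2^{-p}$. So, given $x_i$, the denominator in (1.2) has mean at least $cN$, including at the boundary. The number of $j$ with $|x_j-x_i|_\infty\le a$ has mean at most $CN$. Bernstein's inequality and a union bound give the first two claims.

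The rows sum to one, so $\sum_{j\ne i}w_{ij}^2\asymp1/N$. By Lindeberg's theorem, the conditional distribution functions of the standardized $\eta_i$ tend to the standard normal one, uniformly in the argument and in $i$. This proves (3.6).

Finally, $E(\Delta_i^2|\mathcal X)\le\beta_i^2+C/N$, and $\operatorname{av}\beta_i^2\to0$ for continuous $m$. Bounded row and column sums bound the operator norm of $(w_{ij})$. Approximation in $L_2$ therefore extends (iv) to square integrable $m$.

(b) Clearly $|\beta_i|\le Ca$. A fraction $O_p(a)$ of the points lie within distance $a$ of the boundary. They contribute $O_p(a^2)$ to $\operatorname{av}|\beta_i|$, and eventually nothing to (3.7).

For any other point write $\beta_i=B_i/L_i$, where $NL_i$ is the denominator in (1.2). Given $x_i$, Taylor's formula shows that $B_i$ has mean $a^2q(x_i)r(x_i)+o(a^2)$ and variance $O(a^2/N)$. Likewise $L_i$ has mean $r(x_i)+o(1)$ and variance $O(1/N)$. These estimates are uniform, so

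$$E\big(|B_i-a^2q(x_i)L_i|\,\big|\,x_i\big)=o(a^2)+O(aN^{-1/2}).$$

Since $\min_iL_i\ge c$ with probability tending to one, and $aN^{-1/2}\le a^2+N^{-1}$, the claims follow. ∎

For $0<\gamma\le2$, let $\mathcal M_\gamma$ be the class of models (1.1) in which the errors are independent of the design, $m,r\in C^2([0,1]^p)$, $r>0$, $f$ is bounded, $f(e)>0$, and

$$f(e+t)=f(e)+c_ft+O(|t|^\gamma),\qquad t\to0,\tag{3.8}$$

for a constant $c_f$, taken to be zero when $\gamma\le1$. For $\gamma=1$ this is the local Lipschitz condition of Li and Chai.

**Theorem 3.3. The Exact Bandwidth Region.** Let $p\ge1$ and $0<\gamma\le2$. Use the estimator (1.2), assume (ii) and (vii), and let $b\to0$. Then (1.4) holds for every model in $\mathcal M_\gamma$ if and only if (1.5) holds.

**Proof.** *Sufficiency.* Because $f$ is bounded, the remainder bound in (3.8) holds for all real $t$. By (3.5) and the symmetry of $K$,

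$$\tilde f_n(e)-f(e)=c_f\operatorname{av}(d_i/\alpha_i^2)+O\big(w+b^\gamma+\operatorname{av}|d_i|^\gamma\big).\tag{3.9}$$

Lemma 3.2 and Jensen's inequality give

$$\operatorname{av}|\eta_i|^\gamma=O_p(N^{-\gamma/2}),\qquad\operatorname{av}|\beta_i|^\gamma=O_p\big((a^2+N^{-1})^{\min(\gamma,1)}\big).$$

The first term in (3.9) occurs only for $\gamma>1$. The column sums are bounded, so $\operatorname{av}(\eta_i/\alpha_i^2)=O_p(n^{-1/2})$, and that term is $O_p(n^{-1/2}+a^2+N^{-1})$. Altogether,

$$R_n=O_p\Big(b^{1/2}+s\big\{b^\gamma+N^{-\gamma/2}+a^{2\min(\gamma,1)}\big\}\Big).$$

Under (1.5) this is $o_p(1)$, and Theorem 3.1 applies.

*Necessity.* Since $s(\hat f_n(e)-f(e))\ge-sf(e)$, a normal limit forces $nb\to\infty$. By Theorem 3.1, $R_n\to0$ in probability in every model of the class.

Choose a smooth $m\not\equiv0$ with compact support in $(0,1)^p$, $\int m=0$ and $|m|\le1/2$. Let $r=1+m$. Integration by parts gives

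$$Eq(x_1)=\tfrac12\sum_l\bar\mu_l\int(\partial_lm)^2>0 .$$

We use only compactly supported error densities. For these, Hoeffding's inequality and $N/\log n\to\infty$ give $\max_i|d_i|\to0$ in probability. So, with probability tending to one, (3.5) involves $f$ only on $[e-1,e+1]$.

First let $f(e+t)=c_0(1+|t|^\gamma)$ for $|t|\le1$. Use $\alpha_i\le1$, and in $\int K(t)|d_i+bt|^\gamma dt$ keep only the half-line on which $t$ has the sign of $d_i$. With probability tending to one,

$$R_n\ge c\,s\big(b^\gamma+\operatorname{av}|d_i|^\gamma\big).\tag{3.10}$$

Thus $sb^\gamma\to0$. By (3.6), for small $c$ the fraction of indices with $|d_i|>cN^{-1/2}$ eventually has mean at least $1/2$. It is then at least $1/4$ with probability at least $1/3$. Hence (3.10) also forces $sN^{-\gamma/2}\to0$.

It remains to exclude that $sa^{2\min(\gamma,1)}\ge c$ along a subsequence. Suppose this happens.

If $\gamma\le1$, then $N^{-1/2}=o(a^2)$ along the subsequence, and (3.7) gives $\operatorname{av}|d_i-a^2q(x_i)|=o_p(a^2)$. Therefore $\operatorname{av}|d_i|^\gamma=a^{2\gamma}\{E|q(x_1)|^\gamma+o_p(1)\}$. By (3.10), this contradicts $R_n\to0$.

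If $\gamma>1$, then $N^{-1}\le N^{-\gamma/2}=o(a^2)$ and $n^{-1/2}=b^{1/2}/s=o(a^2)$ along the subsequence. Take instead $f(e+t)=c_0(1+t)$ for $|t|\le1$. By (3.5) and (3.7),

$$R_n=s\big\{c_0\operatorname{av}(d_i/\alpha_i^2)+O_p(N^{-1})\big\}=c_0\,sa^2\{Eq(x_1)+o_p(1)\},$$

which is again a contradiction. ∎

Necessity here refers to the whole class. A particular model may allow more bandwidths, and Theorem 3.1 decides each such case.

**Proposition 3.1.** In the setting of Theorem 3.3, take a model in $\mathcal M_\gamma$ and assume (1.5). Suppose that $na^pb^2\to0$, which is automatic when $p\ge3$. Then

$$\sqrt{nb}\,\big(\hat f_n(e)-f(e),\ f_n(e)-f(e)\big)$$

converges in law to a pair of independent $N(0,v)$ variables. In particular, $\sqrt{nb}\,(\hat f_n(e)-f_n(e))\xrightarrow{L}N(0,2v)$.

**Proof.** Condition (1.5) implies $nba^4\to0$ and $nb^5\to0$. For $p\ge3$ it follows that $(na^pb^2)^4\le(nba^4)^3\,nb^5\to0$.

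When $Nb^2\to0$, (3.6) gives $\max_iP(|d_i|\le3b|\mathcal X)\to0$ in probability. The second part of Lemma 3.1, applied along subsequences as before, gives the stated limit for $(Z_n,Z_n^0)$. Finally, $R_n=o_p(1)$ and $s(Ef_n(e)-f(e))=O(sb^\gamma)\to0$. ∎

## 4. Application to Bandwidth Choice and Confidence Intervals

Take first $p=\gamma=1$ and $a=n^{-1/5}$. Then (1.5) reduces to

$$nb\to\infty,\qquad nb^3\to0 .\tag{4.1}$$

Li and Chai do not assume that $f$ is bounded. Their proof uses instead a uniform bound on the fitting errors, of order $\theta_n=n^{-2/5}\log^{1/2}n$. Given such a bound, boundedness of $f$ can be dropped here as well.

**Proposition 4.1.** Assume (ii)–(v) in the linear case, with errors independent of the design. Let $f$, possibly unbounded, satisfy $f(e+t)=f(e)+O(|t|)$ as $t\to0$. Suppose that $\max_i|\Delta_i|+w=O_p(\theta_n)$ for a sequence with $nb(b^2+\theta_n^2)\to0$. Then (1.4) holds. For $\theta_n=n^{-2/5}\log^{1/2}n$, the conditions on $b$ are exactly (4.1).

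**Proof.** Choose $\delta>0$ such that $f$ is bounded on $[e-\delta,e+\delta]$. Let $I=\{i:|z_i|\le\delta\}$, $\pi=P(|z_1|\le\delta)>0$ and $n_1=|I|=n\pi+O_p(\sqrt n)$. With probability tending to one, $\xi_i=0$ for all $i\notin I$.

Condition on $\mathcal X$, $I$ and $(z_j)_{j\notin I}$. The remaining $z_i$ are independent, with the bounded density $g(t)=\pi^{-1}f(e+t)1_{\{|t|\le\delta\}}$. By Markov's inequality, (iv) persists under this conditioning. Thus Lemma 3.1 applies along subsequences to these $n_1$ variables, with $v/\pi$ in place of $v$.

For $i\in I$ we have $|d_i|\le|\Delta_i|+w\delta$, so the analogue of (3.5) equals $g(0)+O_p(b+\theta_n)$. Therefore

$$\sqrt{n_1b}\,\Big(\frac n{n_1}\hat f_n(e)-\frac{f(e)}\pi\Big)\xrightarrow{L}N(0,v/\pi).$$

Since $n_1/n=\pi+O_p(n^{-1/2})$, (1.4) follows. ∎

Bandwidths of the optimal order $n^{-1/5}$ are covered once the usual bias is subtracted.

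**Proposition 4.2.** In the setting of Theorem 3.3, take a model in $\mathcal M_2$ with $f$ twice differentiable at $e$. If $nb\to\infty$, $nb^5=O(1)$ and $nb(N^{-2}+a^4)\to0$, then

$$\sqrt{nb}\,\Big(\hat f_n(e)-f(e)-\tfrac12b^2f''(e)\int t^2K(t)dt\Big)\xrightarrow{L}N(0,v).$$

**Proof.** The remainder in the second order expansion of $f(e+t)$ is $t^2\epsilon(t)$, where $\epsilon$ is bounded and tends to zero at the origin. Insert this expansion in (3.5), and treat the cases $|d_i|\le b$ and $|d_i|>b$ separately. The remainder in (3.9) becomes

$$\tfrac12b^2f''(e)\int t^2K(t)dt+o(b^2)+O\big(w+\operatorname{av}d_i^2\big).$$

The bounds following (3.9) and Theorem 3.1 finish the proof. ∎

For $b\asymp n^{-1/5}$, the conditions are $n^{-3/(5p)}\ll a\ll n^{-1/5}$. They can be met for $p=2$ as well as for $p=1$.

Finally, whenever (1.4) holds, $\hat f_n(e)$ is consistent. By Slutsky's theorem,

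$$\hat f_n(e)\pm1.96\,\big\{\|K\|^2\hat f_n(e)/(nb_n)\big\}^{1/2}$$

is then a confidence interval for $f(e)$ with asymptotic level 95%. Theorem 3.3 justifies this interval in every dimension:

- For models in $\mathcal M_1$, take $a_n=n^{-1/(p+4)}$. The length may tend to zero at any rate slower than $n^{-\min\{1/3,\,2/(p+4)\}}$.
- For models in $\mathcal M_2$, take $a_n=n^{-1/(p+2)}$. The length may tend to zero at any rate slower than $n^{-\min\{2/5,\,2/(p+2)\}}$.

These statements concern a fixed point $e$, a fixed model and nonrandom bandwidths. Simultaneous bands and data-driven bandwidths are not treated here.

## Reference

Ahmad, I.A. (1992). Residuals density estimation in nonparametric regression, *Statist. Probab. Lett.*, **14**, 133–139.

Austern, M. and Zhou, W. (2020). Asymptotics of cross-validation, arXiv:2001.11111.

Chatterjee, S. (2008). A new method of normal approximation, *Ann. Probab.*, **36**, 1584–1610.

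Chen, Q., Syrgkanis, V. and Austern, M. (2022). Debiased machine learning without sample-splitting for stable estimators, arXiv:2206.01825.

Cheng, F. (2005). Asymptotic distributions of error density and distribution function estimators in nonparametric regression, *J. Statist. Plann. Inference*, **128**, 327–349.

Devroye, L., Felber, T., Kohler, M. and Krzyżak, A. (2012). $L_1$-consistent estimation of the density of residuals in random design regression models, *Statist. Probab. Lett.*, **82**, 173–179.

Efromovich, S. (2005). Estimation of the density of regression errors, *Ann. Statist.*, **33**, 2194–2227.

Efron, B. and Stein, C. (1981). The jackknife estimate of variance, *Ann. Statist.*, **9**, 586–596.

Fava, B. (2026). Cross-fitting under nonregularity: normality and inference via locality, arXiv:2610.02944.

Härdle, W. (1990). *Applied Nonparametric Regression.* Cambridge University Press.

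Li, Z.Y. and Chai, G.X. (1997). Note on error density estimation in nonparametric regression and application to income data, Discussion Paper No. A-554, SFB 303, University of Bonn.

Plancade, S. (2009). Estimation of the density of regression errors by pointwise model selection, *Math. Methods Statist.*, **18**(4).

Samb, R. (2011). Nonparametric kernel estimation of the error density, arXiv:1108.1945. Short version in *C. R. Acad. Sci. Paris, Ser. I*, **349**, 1281–1285.

Stein, C. (1972). A bound for the error in the normal approximation to the distribution of a sum of dependent random variables, *Proc. Sixth Berkeley Symp. Math. Statist. Probab.*, **2**, 583–602.

Tikhomirov, A.N. (1980). On the convergence rate in the central limit theorem for weakly dependent random variables, *Theory Probab. Appl.*, **25**, 790–809.

Wu, W.B. and Mielniczuk, J. (2002). Kernel density estimation for linear processes, *Ann. Statist.*, **30**, 1441–1459.
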